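# A sharp regularization threshold for the residuals of proximal forward-backward splitting over a fixed point set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case speed of a regularized forward-backward method for finding a zero of a sum of two accretive operators that is also a fixed point of a nonexpansive mapping. Let the viscosity term be a $k$-contraction with weights $a/n+O(n^{-2})$. Let the relaxation parameters and step sizes converge, with increments $O(n^{-2})$, to interior values $\beta$ and $r$, and let the errors be $O(n^{-2})$. Put $c=a(1-\beta)(1-k)$. In infinite-dimensional $L_p$, $2\le p<\infty$, each of the two residuals of the $n$-th iterate has worst-case order $n^{-(c+1/p)/2}$ if $c<1/p$, and $n^{-1/p}$ if $c>1/p$. No parameters do better than $n^{-1/p}$. At $c=1/p$ a logarithmic factor is unavoidable, and we determine it in Hilbert spaces with a constant anchor. The results are applied to variational inequalities and equilibrium problems.

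*Keywords:* Forward-backward splitting, accretive operators, viscosity approximation, asymptotic regularity, lower bounds.

*2020 MSC:* 47H06, 47H09, 47J25, 49J40.

## 1. Introduction

Let $A$ be an $m$-accretive operator, $B$ an inverse-strongly accretive operator and $S$ a nonexpansive mapping in a Banach space $E$. Variational inequalities and equilibrium problems with a fixed point constraint are instances of the following problem:
$$\text{find } z\in\Omega:=\operatorname{Fix}(S)\cap(A+B)^{-1}(0).$$

In 2017, building on López et al. [12] and Cho et al. [6], Sitthithakerngkiet, Promluang, Thounthong and Kumam [14] studied the scheme
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^A_{r_n}(y_n-r_nBy_n+e_n),\quad n\ge0,\end{cases}\tag{1.1}$$
where $f$ is a $k$-contraction and $J_r^A=(I+rA)^{-1}$. They stated strong convergence theorems for a class of uniformly convex and 2-uniformly smooth spaces, and for $L_p$ with $2\le p<\infty$. Write $T_n=J^A_{r_n}(I-r_nB)$. Step 3 of their proof amounts to the assertion that the residuals
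$$\|x_n-T_nx_n\|,\qquad\|x_n-Sx_n\|,\qquad\|Bx_n-Bz\|\quad(z\in\Omega)\tag{1.2}$$
tend to zero. No rate is given. The distance to $\Omega$ has no uniform rate, as $S=(1-\varepsilon)I$ on the real line shows, so (1.2) are the natural quantities to estimate.

Rates are known for related schemes with one mapping. Suppose that the viscosity term contracts the $n$-th step by a factor close to $1-c/n$. In 2017, Sabach and Shtern [13] obtained a residual $O(1/n)$ for $c=2$; see [5, 9] for extensions, and Lieder [11] for $c=1$ in Hilbert spaces. In 2023, Suh, Park and Ryu [15] proved the rate $n^{-\min\{c,1\}}$ for one monotone operator and showed that it is tight in continuous time. The threshold there is $c=1$.

For two mappings, Leuştean and Pinto [10] studied an alternating Halpern–Mann scheme. They obtained $O(n^{-1/2})$ for each residual in CAT(0) spaces with $c=2$. Their method bounds the separate residuals through $\|x_{n+1}-x_n\|$ and uniform convexity. For (1.1) in $L_p$, such an argument gives a bound of order $(\|x_{n+1}-x_n\|+1/n)^{1/p}$. This reaches $n^{-1/p}$ only when the increments are $O(1/n)$.

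The purpose of this paper is to show that the true threshold for (1.1) is lower and depends on the space. Under conditions (a)–(c) of Section 3, with errors $O(n^{-2})$, each of the first two residuals in (1.2) has worst-case order
$$n^{-\min\{\frac1p,\ \frac12(c+\frac1p)\}}\qquad(c\ne1/p)$$
in infinite-dimensional $L_p$, $2\le p<\infty$. The optimal order $n^{-1/p}$ holds if and only if $c>1/p$. For instance, the parameters of [14, Example 5.1] have worst-case order $n^{-1/3}$ in $\ell_2$, and they are optimal in order in $L_p$ exactly when $p>6$.

The lower bound comes from a shift that carries a wave packet into one absorbing coordinate. For the matching upper bound we compare the orbit with its own translates at all dyadic lags.

## 2. Preliminaries

Throughout, $E$ is a real uniformly convex and 2-uniformly smooth Banach space with $\dim E\ge2$. Its normalized duality mapping is $j$, and $K>0$ is a constant such that
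$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2K^2\|y\|^2,\quad\forall x,y\in E.$$
We do not assume that $j$ is weakly continuous, and we do not use the convergence theorems of [14].

Let $C\subseteq E$ be nonempty, closed and convex. The operators are as follows.

1. $S:C\to C$ is nonexpansive, and $f:C\to C$ is $k$-Lipschitz with $0\le k<1$.
2. $A$ is $m$-accretive with $D(A)\subseteq C$. Thus, for every $t>0$, $I+tA$ is onto and $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $u\in Ax$ and $v\in Ay$.
3. $B:C\to E$ is $\alpha$-inverse-strongly accretive, that is, $\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2$ with $\alpha>0$.

Put $T^{r}=J_r^A(I-rB)$, so that $\operatorname{Fix}(T^r)=(A+B)^{-1}(0)$.

Every linear projection $P$ of norm one is a resolvent. Indeed, put $A_Px=\ker P$ for $x$ in the range of $P$. Applying $P$ verifies the inequality in item 2, and $J^{A_P}_r=P$ for all $r>0$.

**Lemma 2.1** ([1]). *For $x,y\in C$ and $r>0$,*
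$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-2r(\alpha-K^2r)\|Bx-By\|^2.$$
*Hence $T^r$ is nonexpansive for $r\le\alpha/K^2$.*

**Lemma 2.2** (cf. [12]). *For $x\in C$ and $r,s>0$, $\|T^sx-T^rx\|\le|1-s/r|\,\|x-T^rx\|$.*

*Proof.* For $w=T^rx$ we have $(x-w)/r-Bx\in Aw$. So $w=J_s^A(w+\frac sr(x-w)-sBx)$, and $J_s^A$ is nonexpansive. ∎

We use the inverse form of the modulus of convexity $\delta$ of $E$:
$$\sigma(t)=\sup\Big\{\|x-y\|:\ \|x\|,\|y\|\le1,\ \Big\|\frac{x+y}2\Big\|\ge1-\frac1t\Big\},\quad t\ge1.$$
In $L_p$ with $p\ge2$, Clarkson's inequality gives $\sigma(t)\le2(p/t)^{1/p}$.

**Lemma 2.3.**

(i) *If $\|x\|,\|y\|\le d$ and $t\ge1$, then $\|x-y\|\le\sigma(t)\big(d+t(d-\|\frac{x+y}2\|)\big)$.*

(ii) *There is an absolute constant $L$ such that $\sigma(s)\le L(t/s)^{1/2}\sigma(t)$ for $1\le s\le t$. In particular, $\sigma(t)\ge2L^{-1}t^{-1/2}$.*

*Proof.* (i) We may take $d=1$. Write $(x+y)/2=(1-\eta)e$ with $\|e\|=1$ and $\eta\in[0,1]$. The claim is clear if $t\eta\le1$. Otherwise put $\theta=1/(t\eta)$. The points $(1-\theta)e+\theta x$ and $(1-\theta)e+\theta y$ lie in the unit ball, and their midpoint has norm $1-1/t$. Hence $\theta\|x-y\|\le\sigma(t)$.

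(ii) Figiel [8] proved that $\delta(\varepsilon_1)/\varepsilon_1^2\le L^2\delta(\varepsilon_2)/\varepsilon_2^2$ for $0<\varepsilon_1\le\varepsilon_2\le2$, with an absolute constant $L\ge1$. If $\sigma(t)<\varepsilon_1\le\varepsilon_2<\sigma(s)$, then $\delta(\varepsilon_1)\ge1/t$ and $\delta(\varepsilon_2)\le1/s$. So $\varepsilon_2\le L(t/s)^{1/2}\varepsilon_1$, which gives the first claim. The second follows from $\sigma(1)=2$. ∎

The next lemma is a quantitative form of strong nonexpansiveness in the sense of Bruck and Reich [4].

**Lemma 2.4.** *Let $r$ range over a compact subset of $(0,\alpha/K^2)$. For $x,y\in C$ put $d=\|x-y\|$ and $\Delta=d-\|T^rx-T^ry\|$. Then, for all $t\ge1$,*
$$\|Bx-By\|\le Mt^{-1/2}(d+t\Delta),\qquad\|(I-T^r)x-(I-T^r)y\|\le M\sigma(t)(d+t\Delta),$$
*where $M$ depends only on $\alpha$, $K$ and the compact set.*

*Proof.* Put $v=(I-rB)x-(I-rB)y$ and $w=T^rx-T^ry$, so that $\|w\|\le\|v\|\le d$. Lemma 2.1 gives
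$$2r(\alpha-K^2r)\|Bx-By\|^2\le d^2-\|w\|^2\le2d\Delta\le\frac{(d+t\Delta)^2}{2t},$$
which is the first inequality.

Accretivity of $A$ gives $\|w\|\le\|w+\frac12(v-w)\|$. Hence $\|v-w\|\le\sigma(t)(d+t\Delta)$ by Lemma 2.3(i). Since $(I-T^r)x-(I-T^r)y=v-w+r(Bx-By)$, the second inequality follows from the first and Lemma 2.3(ii). ∎

We also need a local version of the $O(n^{-1/2})$ estimate of Baillon and Bruck [2]. The recursion in its proof and its reading as a random walk come from [2, 7]; see [3] for perturbed iterations. Here we stop the walk early, so that a known modulus of continuity of the orbit can replace its diameter in the main term.

**Lemma 2.5.** *Let $\lambda\in(0,1)$ and $\eta,\xi,\zeta\ge0$. Let $\{v_n\}_{n\ge0}$ and $\{w_n\}_{n\ge0}$ lie in a set of diameter $D$, with $v_{n+1}=(1-\lambda)v_n+\lambda w_n$. Suppose that, for $n\ge0$ and $h\ge1$,*
$$\|v_{n+h}-v_n\|\le\eta+\xi h,\qquad\|w_{n+h}-w_n\|\le\|v_{n+h}-v_n\|+\zeta h.$$
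*Then, with $M_\lambda$ depending only on $\lambda$,*
$$\|v_{n+1}-v_n\|\le M_\lambda\Big(\frac\eta{\sqrt n}+\frac Dn\Big)+\xi+\zeta n,\quad n\ge1.$$

*Proof.* Set $v_i=w_i=v_0$ for $i<0$. Let $X,X'$ be independent random variables, each taking the value $i\ge0$ with probability $\lambda(1-\lambda)^i$. For $n\ge0$ the recursion gives
$$v_n=\mathbb E\,w_{n-1-X'},\qquad v_{n+h}=\mathbb E[w_{n+h-1-X};X<h]+(1-\lambda)^hv_n.$$
Therefore
$$v_{n+h}-v_n=\mathbb E[w_{n'+h'}-w_{n'};\,X<h],\qquad n'=n-1-X',\quad h'=h+X'-X,\tag{2.1}$$
and $h'\ge1$ on $\{X<h\}$. If $\varphi:\mathbb Z\to\mathbb R$ is odd and grows at most linearly, then $\mathbb E[\varphi(h');X\ge h]=(1-\lambda)^h\,\mathbb E\varphi(X'-X)=0$. Thus
$$\mathbb E[\varphi(h');X<h]=\mathbb E\varphi(h+X'-X).\tag{2.2}$$

Let $Z_l$ and $\Theta_l$ be sums of $l$ independent copies of $X'-X$ and of $1+X'$, respectively. The function $\varphi_l(h)=\mathbb E\operatorname{sgn}(h+Z_l)$ is odd, and it equals $\mathbb P(-h<Z_l\le h)$ for $h\ge1$. We claim that
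$$\|v_{n+h}-v_n\|\le\eta\varphi_l(h)+(\xi+l\zeta)h+D\,\mathbb P(\Theta_l>n),\quad n\in\mathbb Z,\ h\ge1.\tag{2.3}$$
This holds for $l=0$, and it is trivial for $n<0$. Suppose that it holds for $l$. Then its right side, increased by $\zeta h$, bounds $\|w_{n+h}-w_n\|$ for every $n\in\mathbb Z$. Inserting this bound in (2.1) and using (2.2) gives (2.3) for $l+1$.

Take $h=1$ and $l=\lfloor\lambda n/2\rfloor$. Then $\mathbb E\Theta_l\le n/2$ and $\operatorname{Var}\Theta_l\le l/\lambda^2$, so $\mathbb P(\Theta_l>n)\le2/(\lambda n)$. The characteristic function of $X'-X$ satisfies
$$\frac{\lambda^2}{\lambda^2+4(1-\lambda)\sin^2(t/2)}\le e^{-bt^2},\quad|t|\le\pi,$$
for some $b=b(\lambda)>0$. Fourier inversion gives $\varphi_l(1)=\mathbb P(Z_l\in\{0,1\})\le M_\lambda n^{-1/2}$, and (2.3) yields the lemma. ∎

## 3. Main results

Fix $E,K,\alpha,k$ and control sequences $\alpha_n,\beta_n\in[0,1]$ and $r_n\in(0,\alpha/K^2]$. Unless stated otherwise, we assume:

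(a) $\alpha_n=a/n+O(n^{-2})$ for some $a\ge0$;

(b) $\beta_{n+1}-\beta_n=O(n^{-2})$ and $\beta_n\to\beta\in(0,1)$;

(c) $r_{n+1}-r_n=O(n^{-2})$ and $r_n\to r\in(0,\alpha/K^2)$.

Put
$$c=a(1-\beta)(1-k),\qquad\gamma=\min\{c,3/4\}.$$

A problem $(C,A,B,S,f,x_0,\{e_n\})$ with a point $z\in\Omega$ is called *normalized* if
$$\|x_0-z\|\le1,\qquad\|f(z)-z\|\le1,\qquad\|e_n\|\le(n+1)^{-2}.$$
Every problem with $\Omega\ne\emptyset$ and $\|e_n\|=O(n^{-2})$ can be normalized by rescaling. Let $R_n^T,R_n^S,R_n^B$ be the suprema of the three residuals (1.2), in that order, over all normalized problems in $E$.

The symbols $\lesssim,\gtrsim,\asymp$ denote estimates up to positive constants, valid for large $n$ unless a range is given. These constants, and those written $M$, depend only on the fixed data and not on the problem. For $q\ge2$ define:

| | $c<1/q$ | $c=1/q$ | $c>1/q$ |
|---|---|---|---|
| $\overline\rho_q(n)$ | $n^{-(c+1/q)/2}$ | $n^{-1/q}\log n$ | $n^{-1/q}$ |
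| $\underline\rho_q(n)$ | $n^{-(c+1/q)/2}$ | $n^{-1/q}(\log n)^{1-1/q}$ | $n^{-1/q}$ |

We write
$$Y_n=\alpha_nf+(1-\alpha_n)I,\qquad W_n=ST_nY_n,\qquad G_n=\beta_nI+(1-\beta_n)W_n.$$
Then $\|x_{n+1}-G_nx_n\|\le\|e_n\|$. The mapping $G_n$ is $(1-\mu_n)$-Lipschitz, where
$$\mu_n=(1-k)(1-\beta_n)\alpha_n=c/n+O(n^{-2}).$$
Choose $m_0\ge1$ with $\mu_i\le1/2$ for $i\ge m_0$. The products $\Pi(m,n)=\prod_{i=m}^{n-1}(1-\mu_i)$ satisfy
$$\Pi(m,n)\lesssim(m/n)^c\quad(1\le m\le n),\qquad\Pi(m,n)\gtrsim(m/n)^c\quad(m_0\le m\le n).\tag{3.1}$$
Finally, put $d_h(n)=\|x_{n+h}-x_n\|$ and $\mathcal D_n=\{1,2,4,\dots\}\cap[1,n]$.

We begin with two lemmas about an arbitrary normalized problem.

**Lemma 3.1.** *For all $h,n\ge1$,*
$$d_h(n)\lesssim(h/n)^\gamma\qquad\text{and}\qquad d_h(n)\lesssim h\,n^{-(1+\gamma)/2}.$$

*Proof.* **Step 1.** We bound the orbit and the variation of $G_n$. From
$$\|x_{n+1}-z\|\le(1-\mu_n)\|x_n-z\|+\frac{\mu_n}{1-k}+\|e_n\|$$
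we see that the orbit lies in $C_0=\{x\in C:\|x-z\|\le(1-k)^{-1}+2\}$. This set is invariant under $f$, $S$ and $T_n$. Conditions (a)–(c) and Lemma 2.2 give
$$\|G_{n+h}x-G_nx\|\lesssim h/n^2,\quad x\in C_0,\quad h,n\ge1.\tag{3.2}$$
Consequently,
$$d_h(n+1)\le(1-\mu_n)d_h(n)+Mh/n^2.\tag{3.3}$$

**Step 2.** We prove the first estimate. For $h\ge n$ it follows from boundedness. For $h<n$, iterate (3.3) from time $h$ and use (3.1):
$$d_h(n)\lesssim\Big(\frac hn\Big)^\gamma+\sum_{i=h}^{n-1}\frac h{i^2}\Big(\frac in\Big)^\gamma\lesssim\Big(\frac hn\Big)^\gamma.$$

**Step 3.** We prove the second estimate. Fix $\lambda\in(1-\beta,1)$. For large $N$ and all $n\ge N$, the mapping $I+(G_n-I)/\lambda$ is a convex combination of $I$ and $W_n$, so it is nonexpansive.

Put $v_i=x_{N+i}$ and $w_i=v_i+(v_{i+1}-v_i)/\lambda$. By Step 2,
$$\|v_{i+h}-v_i\|\lesssim(h/N)^\gamma\le N^{-\gamma/2}(1+h/\sqrt N).$$
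Together with (3.2) and the bound on $e_n$, this shows that Lemma 2.5 applies with
$$D=M,\qquad\eta=MN^{-\gamma/2},\qquad\xi=MN^{-(1+\gamma)/2},\qquad\zeta=MN^{-2}.$$
Using it at the indices $N$ and $N+1$ gives $d_1(2N)+d_1(2N+1)\lesssim N^{-(1+\gamma)/2}$. Small times are covered by boundedness, and general $h$ by the triangle inequality. ∎

The second lemma is the main tool. Its proof adapts the dyadic averaging argument behind the Morrey–Campanato embedding.

**Lemma 3.2.** *We have*
$$\|x_n-T_nx_n\|+\|x_n-Sx_n\|\lesssim\sigma(n)+\sum_{h\in\mathcal D_n}\sigma(h)d_h(n),\tag{3.4}$$
$$\|Bx_n-Bz\|\lesssim n^{-1/2}+\sum_{h\in\mathcal D_n}h^{-1/2}d_h(n).\tag{3.5}$$

*Proof.* Fix a large $n$. We treat two cases together:

- $g=I-T_n$ and $s(t)=\sigma(t)$;
- $g=B-Bz$ and $s(t)=t^{-1/2}$.

In both cases $g(z)=0$, and $g$ is Lipschitz with constant at most $\max\{2,1/\alpha\}$. By Lemma 2.3(ii), $s(n)\gtrsim n^{-1/2}$ and $s(h)\lesssim(n/h)^{1/2}s(n)$ for $h\le n$. Put $g_i=g(Y_nx_i)$.

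**Step 1.** We freeze the parameters at time $n$. For $x,x'\in C$, let $\Delta=\|Y_nx-Y_nx'\|-\|T_nY_nx-T_nY_nx'\|$. Since $S$ and $Y_n$ are nonexpansive,
$$\|G_nx-G_nx'\|\le\|x-x'\|-(1-\beta_n)\Delta.$$
Hence Lemma 2.4 gives, for every $h\ge1$,
$$\|g(Y_nx)-g(Y_nx')\|\lesssim s(h)\Big(\|x-x'\|+h\big(\|x-x'\|-\|G_nx-G_nx'\|\big)\Big).\tag{3.6}$$
Also, by (3.2),
$$\|x_{i+1}-G_nx_i\|\lesssim h/n^2,\quad n\le i<n+2h.\tag{3.7}$$

**Step 2.** We compare the orbit with its translate by $h\le n$. For $n\le i<n+h$, (3.6) and (3.7) give
$$\|g_{i+h}-g_i\|\lesssim s(h)\Big(d_h(i)+h\big(d_h(i)-d_h(i+1)+Mh/n^2\big)\Big).$$
In this range $d_h(i)\le d_h(n)+Mh^2/n^2$, by (3.3). The differences telescope when we average over $i$, so
$$\frac1h\sum_{i=n}^{n+h-1}\|g_{i+h}-g_i\|\lesssim s(h)\Big(d_h(n)+\frac{h^2}{n^2}\Big).\tag{3.8}$$

**Step 3.** We compare the orbit with $z$. Let $n/2<H\le n$. We have $\|G_nz-z\|+\|g(Y_nz)\|\lesssim1/n$. By (3.7),
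$$\|G_nx_i-G_nz\|\ge\|x_{i+1}-z\|-M/n,\quad n\le i<n+H.$$
Apply (3.6) with $x=x_i$, $x'=z$ and $h=H$. Telescoping again gives
$$\frac1H\sum_{i=n}^{n+H-1}\|g_i\|\lesssim s(H)+\frac1n\lesssim s(n).\tag{3.9}$$

**Step 4.** Put $\bar g_h=h^{-1}\sum_{i=n}^{n+h-1}g_i$. Then $\bar g_1=g_n$, and $\|\bar g_h-\bar g_{2h}\|$ is at most half the left side of (3.8). Sum over the dyadic $h<H=\max\mathcal D_n$ and use (3.9). Since $\sum_{h\in\mathcal D_n}s(h)h^2/n^2\lesssim s(n)$, we obtain
$$\|g_n\|\lesssim s(n)+\sum_{h\in\mathcal D_n}s(h)d_h(n).$$
As $\|g(x_n)-g_n\|\lesssim1/n$, this proves (3.5) and the bound for $\|x_n-T_nx_n\|$. Finally,
$$\|x_n-Sx_n\|\le\|x_n-W_nx_n\|+\|T_nY_nx_n-x_n\|\lesssim d_1(n)+\frac1n+\|x_n-T_nx_n\|,$$
and $d_1(n)$ is covered by the term $h=1$ in (3.4). ∎

**Theorem 3.3.** *Assume* (a)–(c).

(i) *If $\sigma(t)=O(t^{-1/q})$ for some $q\ge2$, then $R_n^T+R_n^S\lesssim\overline\rho_q(n)$.*

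(ii) *In every $E$, $R_n^B\lesssim\overline\rho_2(n)$.*

(iii) *In every $E$, if $c>1/2$, then $R_n^T+R_n^S\lesssim\sigma(n)$.*

*Proof.* Use the second estimate of Lemma 3.1 for $h\le\sqrt n$ and the first for $h>\sqrt n$. This gives
$$\sum_{h\in\mathcal D_n}h^{-1/q}d_h(n)\lesssim n^{-(\gamma+1/q)/2}+n^{-\gamma}\sum_{h\in\mathcal D_n,\ h>\sqrt n}h^{\gamma-1/q}\lesssim\overline\rho_q(n).\tag{3.10}$$
Here $\gamma=c$ if $c\le1/q$, and $\gamma>1/q$ otherwise. Now (i) and (ii) follow from Lemma 3.2.

For (iii), Lemmas 2.3(ii) and 3.1 bound the sum in (3.4) by
$$M\sigma(n)\sum_{h\in\mathcal D_n}(h/n)^{\gamma-1/2}\lesssim\sigma(n).\qquad∎$$

We now construct the examples.

**Theorem 3.4.**

(i) *In every $E$, and even without* (a)–(c), *$R_n^T\gtrsim\sigma(n)$.*

(ii) *Let $E$ be an infinite-dimensional $L_p$ space, $2\le p<\infty$. Even without* (a)–(c), *$R_n^T$ and $R_n^S$ are at least $(n+1)^{-1/p}$. Under* (a)–(c),
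$$R_n^T\gtrsim\underline\rho_p(n),\qquad R_n^S\gtrsim\underline\rho_p(n),$$
*and for $p=2$ also $R_n^B\gtrsim\underline\rho_2(n)$.*

(iii) *In the setting of* (ii), *under* (a)–(c), *for every positive sequence $\varepsilon_n\to0$ there is a single normalized problem with*
$$\limsup_{n\to\infty}\frac{\min\{\|x_n-T_nx_n\|,\|x_n-Sx_n\|\}}{\varepsilon_n\,\underline\rho_p(n)}=\infty.$$

*Proof.* In all the examples $C=E$, $z=0$ and $e_n=0$.

**Step 1.** We prove (i). Choose $x,y$ in the unit ball with $\|x-y\|\ge\sigma(n)/2$ and $\|x+y\|\ge2-2/n$. Put
$$e=\frac{x+y}{\|x+y\|},\qquad\phi=j(e),\qquad Pw=\phi(w)e.$$
Both $\phi(x)$ and $\phi(y)$ lie in $[1-2/n,1]$. After interchanging $x$ and $y$ if necessary,
$$\|x-Px\|\ge\sigma(n)/4-1/n\gtrsim\sigma(n).$$
Take $A=A_P$, $B=0$, $Sw=\phi(w)x$, $f\equiv x$ and $x_0=x$. Then $x_i=t_ix$ with $t_0=1$ and $1\ge t_{i+1}\ge\phi(x)t_i$. Hence $\|x_n-T_nx_n\|\ge(1-2/n)^n\|x-Px\|\gtrsim\sigma(n)$.

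**Step 2.** We define the example for (ii). The closed span $V$ of a sequence of disjointly supported unit vectors in $L_p$ is isometric to $\ell_p(\mathbb Z)$, and it is the range of a norm-one projection. On $V$ put
$$(Sx)(i)=x(i+1),\qquad Px=x-x(0)\mathbf 1_{\{0\}},$$
and extend both operators to $E$ by composing with that projection. Take $A=A_P$ and $B=0$, so that $T_n=P$ and $\Omega=\{0\}$.

Let $u\in V$ be supported on $\{i\ge0\}$, with $\|u\|\le1$. Take $x_0=u$ and $f(x)=kx+(1-k)u$. All iterates lie in $V$ and vanish at negative coordinates. Looking at the coordinates $0$ and $-1$, we get
$$\|x_n-T_nx_n\|=|x_n(0)|,\qquad\|x_n-Sx_n\|\ge|x_n(0)|.\tag{3.11}$$
For $i\ge0$, the scheme reads
$$x_{n+1}(i)=\beta_nx_n(i)+(1-\beta_n-\mu_n)x_n(i+1)+\mu_nu(i+1).\tag{3.12}$$

Define a Markov chain with $U_0=0$. At time $n$, independently of the past, it makes one of three moves:

- it stays where it is, with probability $\beta_n$;
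- it increases by one, with probability $1-\beta_n-\mu_n$;
- it is reset to $1$, with probability $\mu_n$.

By (3.12) and induction, $x_n(i)=\mathbb E\,u(i+U_n)$ for $i\ge0$. Since $0\le U_n\le n$, the choice $u=(n+1)^{-1/p}\mathbf 1_{[0,n]}$ gives $x_n(0)=(n+1)^{-1/p}$. This proves the first claim of (ii), and the bounds for $R_n^T,R_n^S$ when $c>1/p$.

**Step 3.** We show that the law of $U_n$ has a peak. Put
$$\theta_i=\frac{1-\beta_i-\mu_i}{1-\mu_i},\qquad F_n=\sum_{i=m_0}^{n-1}\theta_i,\qquad I_m=\{i\in\mathbb Z:i\ge0,\ |i-F_n|\le2m\}.$$
Let $m_0\le\sqrt n\le m\le n$. With probability $\Pi(m,n)$ there is no reset at the times $m,\dots,n-1$. Conditionally on this event, $U_n-U_m$ is a sum of independent Bernoulli variables with means $\theta_i$. Its mean lies in $[F_n-m,F_n]$, and its variance is at most $n/4$.

Since $0\le U_m\le m$, Chebyshev's inequality and (3.1) give
$$\mathbb P(U_n\in I_m)\ge\tfrac34\Pi(m,n)\gtrsim(m/n)^c.\tag{3.13}$$

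**Step 4.** We choose $u$. If $c<1/p$, take $m=\lceil\sqrt n\rceil$ and $u=|I_m|^{-1/p}\mathbf 1_{I_m}$. Then (3.13) gives $x_n(0)\gtrsim n^{-1/(2p)}n^{-c/2}$.

If $c=1/p$, put $w=\sum m^{-1/p}\mathbf 1_{I_m}$, where the sum runs over the $\ell\asymp\log n$ values $m\in\mathcal D_n$ with $m\ge\sqrt n$. By (3.13), $\mathbb E\,w(U_n)\gtrsim\ell n^{-1/p}$. If $m$ is the smallest of these values with $i\in I_m$, then $w(i)\lesssim m^{-1/p}$. Hence $\|w\|^p\lesssim\sum|I_m|/m\lesssim\ell$. The choice $u=w/\|w\|$ gives
$$x_n(0)\gtrsim\ell^{1-1/p}n^{-1/p}.$$
In view of (3.11), the bounds for $R_n^T$ and $R_n^S$ are proved.

For $p=2$, take instead $A=0$ and $Bx=\alpha^{-1}\langle x,\mathbf 1_{\{0\}}\rangle\mathbf 1_{\{0\}}$. On $V$, the mapping $T_n$ again changes only coordinate $0$, so (3.12) still holds. Since $\|Bx_n-Bz\|=|x_n(0)|/\alpha$, this completes (ii).

**Step 5.** The linear functionals $u\mapsto x_n(0)$ have norms $\gtrsim\underline\rho_p(n)$. After division by $\varepsilon_n\underline\rho_p(n)$, these norms are unbounded. The uniform boundedness principle and (3.11) give (iii). ∎

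Combining the two theorems, we obtain the threshold.

**Corollary 3.5.** *Assume* (a)–(c), *and let $E$ be an infinite-dimensional $L_p$ space, $2\le p<\infty$. If $c\ne1/p$, then*
$$R_n^T\asymp R_n^S\asymp n^{-\min\{\frac1p,\ \frac12(c+\frac1p)\}}.$$
*Each of the first two residuals in* (1.2) *is $O(n^{-1/p})$ for every normalized problem if and only if $c>1/p$.*

**Corollary 3.6.** *Assume* (a)–(c) *and $c>1/2$. Then $R_n^T\asymp\sigma(n)$ in every $E$, and no control sequences give a smaller order. The conclusion fails in $\ell_2$ for every $c\le1/2$.*

Next we close the logarithmic gap at the threshold in Hilbert spaces with a constant anchor.

**Theorem 3.7.** *Let $E$ be an infinite-dimensional Hilbert space. Assume* (a)–(c), *$k=0$ and $c=1/2$. Then*
$$R_n^T\asymp R_n^S\asymp R_n^B\asymp\sqrt{\frac{\log n}n}.$$

*Proof.* The lower bounds are in Theorem 3.4. Write $f\equiv u$. By Lemma 3.2 it suffices to prove
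$$\sum_{h\in\mathcal D_N}h^{-1/2}d_h(N)\lesssim\sqrt{\frac{\log N}N}.\tag{3.14}$$
The terms with $h\le\sqrt N$ contribute $O(N^{-1/2})$, as in (3.10).

**Step 1.** We simplify the parameters. Let $\tilde x_n$ be the error-free orbit of $x_0$ for the parameters $a/(n+a)$, $\beta$ and $r$, and let $\tilde G_n$ be the corresponding mappings. By Lemmas 2.2 and 3.1 and Theorem 3.3,
$$\|x_{n+1}-\tilde G_nx_n\|\lesssim n^{-2}+n^{-1}\big(\|x_n-W_nx_n\|+\|y_n-T_ny_n\|\big)\lesssim n^{-3/2}\log n.$$
Then (3.1), for the new parameters, gives $\|x_n-\tilde x_n\|\lesssim n^{-1/2}\log^2n$. Replacing $x_n$ by $\tilde x_n$ therefore changes the part of (3.14) with $h>\sqrt N$ by $O(N^{-3/4}\log^2N)$. So we may assume that $\alpha_n=a/(n+a)$, $\beta_n=\beta$, $r_n=r$ and $e_n=0$.

**Step 2.** We derive an energy inequality. Fix $h\ge1$, write $m=n+h$, and put $\nu_n=(1-\alpha_n)\|x_n-u\|^2$. The sequence $\{\nu_n\}$ is bounded. The identity
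$$\|sx-ty\|^2=st\|x-y\|^2+(s-t)(s\|x\|^2-t\|y\|^2)$$
and the convexity of $\|\cdot\|^2$ give
$$d_h(n+1)^2\le\big[\beta+(1-\beta)(1-\alpha_n)(1-\alpha_m)\big]d_h(n)^2+(1-\beta)(\alpha_n-\alpha_m)(\nu_m-\nu_n).$$
The bracket equals $1-\frac1{2n}-\frac1{2m}+O(n^{-2})$.

Put $\omega_n=\sqrt{nm}/h$. Uniformly in $h,n\ge1$,
$$\frac{\omega_{n+1}}{\omega_n}=1+\frac1{2n}+\frac1{2m}+O(n^{-2}),\qquad\omega_{n+1}(1-\beta)(\alpha_n-\alpha_m)=\frac{1+O(1/n)}{2\sqrt{nm}}.$$
Lemma 3.1 and boundedness give $d_h(n)^2\lesssim h/m$, so $\omega_nd_h(n)^2\lesssim\sqrt{n/h}$. Hence
$$\omega_{n+1}d_h(n+1)^2-\omega_nd_h(n)^2\le\frac{\nu_m-\nu_n}{2\sqrt{nm}}+Mn^{-3/2}h^{-1/2}.$$
Sum over $1\le n<N$ and use $\omega_N\ge N/h$. Then divide by $h$ and sum over $1\le h\le N$. We obtain
$$N\sum_{h=1}^N\frac{d_h(N)^2}{h^2}\le M+\frac12\sum_{n=1}^{N-1}\ \sum_{m=n+1}^{n+N}\frac{\nu_m-\nu_n}{(m-n)\sqrt{nm}}.\tag{3.15}$$

**Step 3.** We show that the double sum is bounded. The terms with $m>N$ contribute at most
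$$M\sum_{n<N}(nN)^{-1/2}\log\frac N{N-n}\lesssim1.$$
The remaining terms add up to $\sum_{m=1}^N\nu_mb_m/m$, where
$$b_m=\sum_{n\le N,\ n\ne m}\frac{\sqrt m}{(m-n)\sqrt n}=\sum_{n\le N,\ n\ne m}\Big(\frac1{m-n}+\frac1{\sqrt n(\sqrt m+\sqrt n)}\Big).$$
Use the asymptotics of harmonic numbers for the first part and comparison with an integral for the second. This gives
$$\begin{aligned}b_m&=\log\frac m{N-m+1}+2\log\Big(1+\sqrt{N/m}\Big)+O\Big(\frac1{\sqrt m}+\frac1{N-m+1}\Big)\\&=\log\frac N{N-m+1}+O\Big(\frac1{\sqrt m}+\sqrt{\frac mN}\Big).\end{aligned}$$
Thus $\sum_{m\le N}|b_m|/m\lesssim1$, and (3.15) yields $\sum_{h\le N}d_h(N)^2/h^2\lesssim1/N$.

**Step 4.** We pass to dyadic lags. For $1\le l\le h\le N$, the triangle inequality and (3.3) give
$$d_h(N)\le d_l(N)+d_{h-l}(N)+Mh^2/N^2,$$
where $d_0=0$. Squaring and averaging over $l$, we get $d_h(N)^2\lesssim h^{-1}\sum_{l\le h}d_l(N)^2+(h/N)^4$. Therefore
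$$\sum_{h\in\mathcal D_N}\frac{d_h(N)^2}h\lesssim\sum_{l\le N}\frac{d_l(N)^2}{l^2}+\frac1N\lesssim\frac1N.$$
The Cauchy–Schwarz inequality gives (3.14). ∎

The same proofs show what the relaxation in (1.1) contributes. It improves the rate below the threshold, but it does not move the threshold.

**Corollary 3.8.** *In Corollary 3.5, replace* (b) *by $\beta_n\equiv0$, so that $c=a(1-k)$. If $c\ne1/p$, then $R_n^T\asymp R_n^S\asymp n^{-\min\{c,1/p\}}$.*

*Proof.* In Lemmas 3.1 and 3.2, the assumption $\beta>0$ is used only for the second estimate of Lemma 3.1. Inserting the first estimate in (3.4) gives the upper bound.

For the lower bound, note that now $\theta_i=1$. The conditional variance in Step 3 of the proof of Theorem 3.4 vanishes, so (3.13) holds for $m=m_0$. The normalized indicator of $I_{m_0}$ gives $x_n(0)\gtrsim n^{-c}$. The bound $(n+1)^{-1/p}$ holds as before. ∎

## 4. Some applications

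Let $H$ be an infinite-dimensional Hilbert space, where we may take $K^2=1/2$. We show that the threshold $c=1/2$ persists in the two special cases treated in [14, Section 4]. In both, we assume (a)–(c), and the worst case is taken over the normalized problems of the given form.

### 4.1. Variational inequalities

Let $A$ be the normal cone operator of $C$. Then $J_r^A$ is the metric projection $P_C$. The zeros of $A+B$ are the points $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *The worst-case order of $\|x_n-P_C(x_n-r_nBx_n)\|$ is $n^{-(2c+1)/4}$ if $c<1/2$, and $n^{-1/2}$ if $c>1/2$. If $c=1/2$ and $k=0$, it is $\sqrt{(\log n)/n}$.*

*Proof.* The upper bounds are Theorems 3.3 and 3.7. The example for $R_n^B$ in Theorem 3.4 has the present form, with $C=H$, and its residual is $r_n|x_n(0)|/\alpha$. ∎

### 4.2. Equilibrium problems

Let $F:C\times C\to\mathbb R$ vanish on the diagonal and be monotone, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. Its resolvent $Q_r$ sends $w\in H$ to the unique $x\in C$ with
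$$F(x,y)+\frac1r\langle y-x,x-w\rangle\ge0,\quad\forall y\in C.$$
By [16], $Q_r=J_r^A$ for a maximal monotone operator $A$ with $D(A)\subseteq C$, whose zeros are the equilibria of $F$. Use this $A$ and $B=0$ in (1.1).

**Theorem 4.2.** *The worst-case order of $\|x_n-Q_{r_n}x_n\|$ is as in Theorem 4.1.*

*Proof.* Only the lower bounds need proof. Keep $S$, $f$ and $x_0$ from Theorem 3.4(ii). Take $C=H$ and $F(x,y)=x(0)(y(0)-x(0))$, where $x(0)=\langle x,\mathbf 1_{\{0\}}\rangle$. Then $Q_r$ divides coordinate $0$ by $1+r$ and changes nothing else. So (3.12) holds, and the residual is $r_n|x_n(0)|/(1+r_n)$. ∎

## 5. Numerical example

We evaluate the exponents for the parameters used in [14, Example 5.1].

**Example 5.1.** Let $k=1/2$, $\alpha\ge K^2$, $r_0=1$ and
$$\alpha_n=\frac1{n+1},\qquad\beta_n=\frac{2n}{3n+1},\qquad r_n=\frac{n+1}{2n}\quad(n\ge1),$$
with $\alpha_0=1$ and $\beta_0=0$. Conditions (a)–(c) hold, and $c=1\cdot\frac13\cdot\frac12=\frac16$. Theorems 3.3 and 3.4 give the following orders. They are worst cases in infinite dimension and do not describe the scalar test problem of [14].

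| Space | Order of $R_n^T$ and $R_n^S$ | Best order over all controls |
|---|---|---|
| $L_2$ | $n^{-1/3}$ | $n^{-1/2}$ |
| $L_3$ | $n^{-1/4}$ | $n^{-1/3}$ |
| $L_4$ | $n^{-5/24}$ | $n^{-1/4}$ |
| $L_6$ | between $n^{-1/6}(\log n)^{5/6}$ and $n^{-1/6}\log n$ | $n^{-1/6}$ |
| $L_p$, $p>6$ | $n^{-1/p}$ | $n^{-1/p}$ |

Changing $\alpha_n$ to $4/(n+4)$ gives $c=2/3$, which attains the best order in every row.

## 6. Conclusions and remarks

1. For harmonic weights satisfying (a)–(c) and errors $O(n^{-2})$, Theorem 3.3 turns the limits in Step 3 of the proof of [14, Theorem 3.2] into uniform rates. Theorem 3.4 shows that the exponents cannot be improved for the first two residuals in $L_p$, or for the third in Hilbert spaces.

2. The threshold $c=1$ found for one operator in [15] becomes $c=1/p$ for the separate residuals of (1.1) in $L_p$. In Hilbert spaces, the order $n^{-1/2}$, obtained for a related scheme with $c=2$ in [10], holds for (1.1) exactly when $c>1/2$.

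3. Comparing at all lags gives a strict gain. Even with the increment bound $n^{-(1+c)/2}$, the one-step argument yields only $n^{-(1+c)/(2p)}$, which is weaker than Theorem 3.3 for every $0<c<1$.

4. The loss below the threshold concerns individual iterates. By (3.9) and Lemma 2.2, the mean of $\|x_i-T_ix_i\|$ over $n\le i<2n$ is $O(\sigma(n))$ for every $c\ge0$.

5. At $c=1/p$, the extra factor lies between $(\log n)^{1-1/p}$ and $\log n$. Theorem 3.7 shows that the lower value is correct when $p=2$ and $k=0$. We have not determined it in the other cases.

## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006** (2006), 13 pages.

[2] J.-B. Baillon, R. E. Bruck, *The rate of asymptotic regularity is $O(1/\sqrt n)$*, Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, (1996), 51–81.

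[3] M. Bravo, R. Cominetti, M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, arXiv:1705.09340.

[4] R. E. Bruck, S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math., **3** (1977), 459–470.

[5] H. Cheval, L. Leuştean, *Linear rates of asymptotic regularity for Halpern-type iterations*, arXiv:2303.05406.

[6] S. Y. Cho, X. Qin, L. Wang, *Strong convergence of a splitting algorithm for treating monotone operators*, Fixed Point Theory Appl., **2014** (2014), 15 pages.

[7] R. Cominetti, J. A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199** (2014), 757–772.

[8] T. Figiel, *On the moduli of convexity and smoothness*, Studia Math., **56** (1976), 121–155.

[9] P. Firmino, L. Leuştean, *Quantitative asymptotic regularity of the VAM iteration with error terms for m-accretive operators in Banach spaces*, arXiv:2402.17947.

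[10] L. Leuştean, P. Pinto, *Rates of asymptotic regularity for the alternating Halpern–Mann iteration*, Optim. Lett., **18** (2024), 529–543.

[11] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., **15** (2021), 405–418.

[12] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), 25 pages.

[13] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[14] K. Sitthithakerngkiet, K. Promluang, P. Thounthong, P. Kumam, *Proximal forward-backward splitting method for zeros of sum accretive operators for a fixed point set and inverse problems*, (2017).

[15] J. J. Suh, J. Park, E. K. Ryu, *Continuous-time analysis of anchor acceleration*, Advances in Neural Information Processing Systems, (2023), arXiv:2304.00771.

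[16] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147** (2010), 27–41.
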